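\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\title{Pareto optimal exchange beyond concordant weights:\\ exact approximation thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study balanced exchange markets in which agents compare bundles lexicographically, arcs and agents have capacities, and a planner gives each arc a positive weight. A Pareto optimal exchange of maximum weight is known to be computable in polynomial time if the weights are concordant with the preferences. We determine how far this extends. Fix any finite table $H$ of agent types, rankings and weights, and consider all markets that follow it. We define a number $\rho(H)\geq 1$ by a linear program. We show that it equals the worst factor by which Pareto optimality reduces the attainable weight and also, unless $\mathcal{P}=\mathcal{NP}$, the best approximation ratio achievable in polynomial time. The lower bound holds with unit capacities and lists of length at most two. Moreover, $\rho(H)=1$ exactly when adding a potential difference makes the weights concordant. For every other table, it is $\mathcal{NP}$-hard even to decide whether some max-weight exchange is Pareto optimal.
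\end{abstract}

\section{Background and Contribution}

Time banks and other barter schemes let each member receive as much as she provides. Their organisers often have aims of their own, such as promoting certain services or serving certain groups. Eirinakis, Mourtos and Samaris \cite{EMS21} model such a market as a capacitated directed graph in which each agent ranks her possible providers and a planner puts weights on the arcs. The planner seeks the heaviest balanced exchange among those that are Pareto optimal.

It is shown in \cite{EMS21} that this problem is easy if the weights are \emph{concordant}, i.e., they never increase along a preference list. Some max-weight exchange is then Pareto optimal, and one can be found in polynomial time. That paper closes by asking which other conditions have the same effect, and what the complexity of the problem is in general.

Let us review what is known. The general problem is $\mathcal{NP}$-hard, as the same authors show in \cite{EMS24}. For object allocation, Bir\'o and Gudmundsson \cite{BG} give hardness results and several tractable cases, including that of aligned interests. Saban and Sethuraman \cite{SS} prove that it is $\mathcal{NP}$-complete to decide whether an agent gets a given object in some Pareto optimal matching. A large weight on that pair therefore rules out approximation for unrestricted weights. Such reductions choose weights that suit them. They leave open whether a \emph{given} non-concordant way of setting weights is tractable, and how well it can be approximated.

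We answer both questions for every finite table. A table $H$ lists types of agents, how each type ranks the types it accepts, and the weight of a transfer between two types. A market follows $H$ if it consists of any number of agents of these types, with any subset of the permitted arcs and any capacities. Every market is itself a table, once its capacities and unusable arcs are dropped.

In Section \ref{S:disc} we define the \emph{discordance} $\rho(H)$ and find in polynomial time a Pareto optimal exchange that retains a $1/\rho(H)$ fraction of the maximum weight. Our main result is the matching lower bound, proved in Sections \ref{S:con} and \ref{S:hard}: for \emph{every} table with $\rho(H)>1$, any better ratio is $\mathcal{NP}$-hard to achieve. This holds already in housing markets \cite{ShS} where each agent accepts at most two houses besides her own. Section \ref{S:rec} shows that, for each such table, it is also $\mathcal{NP}$-hard to recognise the markets in which some max-weight exchange is Pareto optimal. The tables with $\rho(H)=1$ are those that are concordant up to a potential difference, which changes the weight of no exchange. Thus, among conditions on tables, concordance can be relaxed in this one way and in no other.

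Some of our ideas have precedents. The duality of Section \ref{S:disc} is a quantitative form of the link between stochastic dominance and utilitarian weights \cite{BM,McL}. Attaching a large gadget to an arc that is hard to use is a familiar device, applied to the core of housing markets in \cite{SBF}. Turning every bad example for a relaxation into a hardness result is the pattern of Raghavendra's theorem \cite{Rag}, although our proof is elementary and unrelated to his. The new ingredient is Lemma \ref{L:block}. It turns any improvement at the level of types into one long chain of agents, which a single small gadget can then hold in place.

\section{Definitions and Notation}

A \emph{market} is a directed graph $D=(V,A)$ without loops or parallel arcs, where the arc $(v,u)$ allows agent $v$ to receive goods from $u$. Each agent $v$ has a weak order $\succeq_v$ on her out-neighbours; the strict lists of \cite{EMS21} are a special case. Each arc has a weight $l(e)$ and a capacity $c(e)$, and each agent has a capacity $c(v)$, as permitted in \cite[Section 2]{EMS21}. All these numbers are positive rationals. An agent without a capacity is given one too large to matter.

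Paths and cycles are directed and simple, and circulations are non-negative. An \emph{exchange} is a circulation $x$ that sends at most $c(e)$ along each arc $e$ and at most $c(v)$ through each agent $v$. Its weight is $l(x)=\sum_e l(e)x(e)$. Decomposing $x$ into cycles gives an exchange in the sense of \cite{EMS21}, with additive cycle weights. For indivisible goods, capacities and exchanges are integral.

An agent compares exchanges by the amount she receives from her best indifference class, then from her second best class, and so on. An exchange \emph{dominates} another if no agent is worse off and some agent is better off. It is \emph{Pareto optimal} if no exchange dominates it. We write $PX(l)$ for the problem of finding a Pareto optimal exchange of maximum weight. An \emph{$r$-approximation} returns a Pareto optimal exchange with at least $1/r$ of that weight. A \emph{unit market} has all arc and agent capacities equal to $1$ and all lists of length at most two.

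\begin{definition}
A \emph{table} $H$ is a market without capacities that has at least one arc and in which every arc lies on a cycle. Its vertices are called \emph{types}. An \emph{$H$-market} is a market with a map $\pi$ from agents to types such that
\begin{itemize}
\item[(i)] for each arc $(v,u)$, the pair $(\pi(v),\pi(u))$ is an arc of $H$ of the same weight, and
\item[(ii)] $t\succeq_v u$ implies $\pi(t)\succeq_{\pi(v)}\pi(u)$.
\end{itemize}
The \emph{profile} of an exchange is the circulation on $H$ obtained by adding up the flows on arcs with the same image.
\end{definition}

The \emph{upper set} of an arc $(v,u)$ is $\{(v,t)\in A: t\succeq_v u\}$. For circulations $f$ and $g$, we write $f\sqsupseteq g$ if $f(S)\geq g(S)$ for every upper set $S$, where $f(S)=\sum_{e\in S}f(e)$. A function $w$ on the arcs is \emph{concordant} if $w\geq0$ and $t\succeq_v u$ implies $w(v,t)\geq w(v,u)$. Equivalently, $w$ is a non-negative combination of indicator vectors of upper sets. Hence $f\sqsupseteq g$ implies $w(f)\geq w(g)$ for every concordant $w$.

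\section{Discordance}\label{S:disc}

The \emph{discordance} of a table $H$ is
\begin{equation}\label{E:rho}
\rho(H)=\max\{\,l(g):\ f,g \text{ are circulations on } H,\ f\sqsupseteq g,\ l(f)=1\,\}.
\end{equation}
This is a linear program of polynomial size. Taking $g=f$ shows that $\rho(H)\geq1$. The maximum is finite because $g(A)\leq f(A)$ and the weights are positive. We can now state the main result.

\begin{theorem}\label{T:main}
Let $H$ be any table. The following hold for both divisible and indivisible goods.
\begin{itemize}
\item[(i)] In every $H$-market, one can find in polynomial time a Pareto optimal exchange $x$ such that $l(x)\geq l(y)/\rho(H)$ for all exchanges $y$.
\item[(ii)] In some unit $H$-market, the maximum weight of an exchange is exactly $\rho(H)$ times the positive weight of the only Pareto optimal exchange.
\item[(iii)] If $1\leq r<\rho(H)$, then $r$-approximating $PX(l)$ on unit $H$-markets is $\mathcal{NP}$-hard. This is so for strict lists, and also if agents keep the ties of their types.
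\end{itemize}
\end{theorem}

We first show that $\rho(H)$ measures the distance of $l$ from concordance.

\begin{lemma}\label{L:dual}
The number $\rho(H)$ is the least $r$ for which some concordant $w$ satisfies
\begin{equation}\label{E:w}
l(C)\leq w(C)\leq r\,l(C)\quad\text{for every cycle } C \text{ of } H.
\end{equation}
Such a $w$ can be found in polynomial time. Moreover, $\rho(H)=1$ if and only if $l(v,u)+p(v)-p(u)$ is concordant for some real function $p$ on the types.
\end{lemma}

\begin{proof}
If (\ref{E:w}) holds and $f\sqsupseteq g$, then $l(g)\leq w(g)\leq w(f)\leq r\,l(f)$. Thus $\rho(H)\leq r$. Conversely, the dual of (\ref{E:rho}) has a variable $\lambda_S\geq0$ for each upper set and free variables $r,p(v),q(v)$. With $w(e)=\sum_{S\ni e}\lambda_S$, it minimises $r$ subject to
\[
l(v,u)+p(v)-p(u)\ \leq\ w(v,u)\ \leq\ r\,l(v,u)+q(v)-q(u)
\]
for every arc $(v,u)$. An optimal solution has $r=\rho(H)$, and summing around a cycle gives (\ref{E:w}).

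If $\rho(H)=1$, the left inequality is tight on every cycle, hence on every arc. Conversely, $w(v,u)=l(v,u)+p(v)-p(u)$ always satisfies (\ref{E:w}) with $r=1$.
\end{proof}

\begin{example}\label{Ex}
We use the graph of \cite[Example 2]{EMS21}, which is the union of the cycles $X=(1,2,1)$, $Y=(3,4,3)$ and $Z=(1,2,3,4,1)$, with $1\succ_2 3$ and $3\succ_4 1$. Here $f\sqsupseteq g$ holds exactly when $f$ arises from $g$ by replacing a multiple of $Z$ with the same multiple of $X+Y$ and adding a circulation. Therefore
\[
\rho(H)=\max\Big\{1,\ \frac{l(Z)}{l(X)+l(Y)}\Big\}.
\]
If $l(2,3)=5$ and all other weights are $1$, the approximation threshold is $2$. If $l(4,3)$ is also raised to $5$, then $\rho(H)=1$, although type $2$ still ranks its light arc first. A suitable potential is $p=(0,0,4,4)$.
\end{example}

We also need the usual description of Pareto optimality by cycles; see \cite{EMS21} and, for ties, \cite{Cech}. We prove the version that we use. The \emph{options} of $v$ are her out-neighbours and $v$ herself, ranked strictly last. Let $x(v,v)$ be the unused capacity of $v$. An exchange is then a non-negative matrix, supported on options and within the arc capacities, in which row $v$ and column $v$ both sum to $c(v)$.

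An \emph{improving cycle} for $x$ consists of distinct agents $u_1,\dots,u_k$, with $k\geq2$ and $u_{k+1}=u_1$, and agents $v_1,\dots,v_k$ such that
\[
x(v_i,u_i)>0,\qquad u_{i+1}\succeq_{v_i}u_i,\qquad x(v_i,u_{i+1})<c(v_i,u_{i+1})
\]
for all $i$, with at least one strict preference. Its \emph{direction} $d$ adds $1$ to each entry $(v_i,u_{i+1})$ and subtracts $1$ from each entry $(v_i,u_i)$. For small $\varepsilon>0$, the matrix $x+\varepsilon d$ is an exchange. It has at least as much flow as $x$ on every upper set and more on some, so it dominates $x$.

\begin{lemma}\label{L:cycle}
An exchange is Pareto optimal if and only if it has no improving cycle.
\end{lemma}

\begin{proof}
One direction was just shown. For the other, let $y$ dominate $x$ and differ from it in as few entries as possible. In a changed row $v$, consider the best class that contains a changed entry. It is not $\{v\}$, since the row sum is fixed. Its total does not decrease, since $v$ is not worse off. So it contains an increased entry $(v,t_v)$, and $t_v\succeq_v u$ for every decreased entry $(v,u)$.

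Every changed column $u$ has a decreased entry $(v,u)$, from which we pass to the changed column $t_v$. Repeating this, we reach a cycle that meets all the requirements above, except perhaps strictness. Its direction $d$ agrees in sign with $y-x$ wherever $d\neq0$. Suppose that all its preferences are ties, and subtract a multiple of $d$ from $y$ until one more entry agrees with $x$. No class total changes, so this contradicts the choice of $y$.
\end{proof}

If $x$ and the capacities are integral, we may take $\varepsilon=1$ above. Hence an integral exchange is Pareto optimal for indivisible goods exactly when it is so for divisible ones.

\medskip
\begin{proof}[Proof of Theorem \ref{T:main}(i)]
Take $w$ from Lemma \ref{L:dual} and give each arc of the market the value of its image. The resulting function, also denoted by $w$, is concordant. It satisfies (\ref{E:w}) with $r=\rho(H)$, because cycles of the market map to closed walks of $H$.

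Among the exchanges maximising $w$, choose $x$ to maximise the sum of $x(S)$ over all upper sets $S$. Two linear programs give such an $x$ that is a vertex of the circulation polytope, hence integral if the capacities are. An improving cycle would raise the second objective without lowering the first, so $x$ is Pareto optimal. Every exchange $y$ satisfies $l(y)\leq w(y)\leq w(x)\leq\rho(H)\,l(x)$.
\end{proof}

The algorithm need not be told $H$. It can use the market as its own table, whose discordance is at most $\rho(H)$ by the first paragraph of the proof.

\section{Construction}\label{S:con}

Every table is the disjoint union of its strong components, and the maximum in (\ref{E:rho}) is attained on one of them. A component that is a single cycle has discordance $1$. For the lower bounds we may thus assume that \emph{$H$ is strongly connected and is not a cycle}.

Fix a type $a$ with distinct out-neighbours $b\succeq_a b'$. Fix also a closed walk $K$ that starts at $b'$ and uses every arc of $H$. Let $h$ be the circulation that counts how often $K$ uses each arc.

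\subsection{Displacements}

We build unit $H$-markets in which every agent has a \emph{first choice} and possibly a \emph{second choice}, whose type is different and not better. If the two types are tied, the tie may be kept or broken in favour of the first choice. The lemmas below hold in both cases.

A few agents are called \emph{claimants}; they have no second choice. Let $\beta(v)=v$ for a claimant, and let $\beta(v)$ be the first choice of $v$ for every other agent. In all our markets $\beta$ is a permutation, so it describes an exchange.

The \emph{displacement graph} $\Delta$ has the agents as vertices. For each agent $v$ and each option $u\neq\beta(v)$ of hers, it has an arc from $\beta(v)$ to $u$, which is \emph{owned} by $v$. This arc is a \emph{drop} if $u=v$ and a \emph{switch} if $u$ is her second choice. All remaining arcs are owned by claimants.

Given an exchange $x$, put $z(\beta(v),u)=x(v,u)$ on the arcs of $\Delta$. Row $v$ of $x$ says that the flow leaving $\beta(v)$ is $1-x(v,\beta(v))$, and column $\beta(v)$ says the same of the flow entering it. Hence \emph{exchanges correspond bijectively to circulations $z$ on $\Delta$ that send at most $1$ through each vertex}. The \emph{gain} of the arc $(\beta(v),u)$ is $l(v,u)-l(v,\beta(v))$, where $l(v,v)=0$. The weight of $x$ is that of $\beta$ plus the total gain of $z$.

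\subsection{Blocks}

\begin{definition}
A \emph{block} is a set of agents, none a claimant, whose first choices form a permutation of the set, together with the following.
\begin{itemize}
\item[(i)] An \emph{entrance}, which is an agent of type $b'$.
\item[(ii)] An \emph{exit} $v_0$, which is an agent of type $a$ with a first choice of type $b$. Her second choice is an outside agent of type $b'$, to be specified later. All other second choices lie in the block.
\item[(iii)] A \emph{spine}, which is a path of $\Delta$ that starts at the entrance, ends with the switch of $v_0$, and contains all switches owned by agents of the block.
\end{itemize}
The block is \emph{displaced} if the owner of each arc of the spine takes the head of that arc, and its other agents take their first choices.
\end{definition}

\begin{lemma}\label{L:block}
Fix integral circulations $f\sqsupseteq g$ on $H$. For each integer $N\geq1$ one can build, in time polynomial in $N$, a block with $(Nf+2h)(A)$ agents. It contributes $Nf+2h$ to the profile when all its agents take their first choices, and $Ng+h$ when it is displaced.
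\end{lemma}

\begin{proof}
\emph{Step 1: labels.} For each type, list the units of $Nf$ on its outgoing arcs from best to worst, and do the same for $Ng$. If the $i$th unit of $Ng$ lies on $e'$, then $Nf$ has at least $i$ units in the upper set of $e'$. So the $i$th unit of $Nf$ exists and is at least as good. Create an agent of this type for each unit in the list of $Nf$. Label the $i$th one $(e,e')$, where $e$ and $e'$ carry the $i$th units of $Nf$ and $Ng$. Put $e'=\emptyset$ if the second list has ended.

For each unit of $h$ on an arc $e$, add two agents whose type is the tail of $e$, with labels $(e,e)$ and $(e,\emptyset)$. Among these, change one label $((a,b),\emptyset)$ to $((a,b),(a,b'))$ and call its agent $v_0$. Also change one label $((a,b'),(a,b'))$ to $((a,b'),\emptyset)$. The first entries of all labels now sum to $Nf+2h$, and the second entries sum to $Ng+h$.

\emph{Step 2: permutations.} Since $Ng+h$ is a circulation, there is a permutation $\sigma$ that fixes the agents with second entry $\emptyset$ and sends every other agent to one whose type is the head of her second entry. Call an agent \emph{steady} if her two entries coincide, and put $\beta=\sigma$ on steady agents. Since $Nf+2h$ is a circulation, $\beta$ extends to a permutation that sends every agent to one whose type is the head of her first entry. If $v$ is not steady, then $\beta(v)$ and $\sigma(v)$ have different types. Hence the permutation $\theta=\sigma\beta^{-1}$ fixes $\beta(v)$ exactly when $v$ is steady.

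\emph{Step 3: merging.} Suppose that two different non-trivial cycles of $\theta$ contain agents $\beta(v)$ and $\beta(v')$ of the same type. Interchange the values of $\beta$ at $v$ and $v'$. This preserves the properties in Step 2, and it merges the two cycles, since it composes $\theta$ with a transposition. Repeat until no type occurs in two non-trivial cycles.

For every arc $e\neq(a,b)$ of $H$, some agent has label $(e,\emptyset)$. So the head and the tail of $e$ occur as types in a common non-trivial cycle. As $(a,b)$ lies on a cycle of $H$, deleting it leaves $H$ weakly connected. Therefore all types occur in one non-trivial cycle of $\theta$, and there is no other.

Give each agent $v$ the first choice $\beta(v)$. If $v\neq v_0$ and $\sigma(v)\notin\{v,\beta(v)\}$, give her the second choice $\sigma(v)$. Let $v_0$ be the exit and $\sigma(v_0)$ the entrance. The spine follows $\theta$ from $\sigma(v_0)$ to $\beta(v_0)$ and then takes the switch of $v_0$. Its arcs are owned precisely by the agents that are not steady, so it contains all switches. The two profiles are the sums of the first and of the second entries.
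\end{proof}

\addtocounter{example}{-1}
\begin{example} (cont.)
Let $f=X+Y$ and $g=Z$, and ignore the agents that come from $h$. Denote the agents by $1_i,2_i,3_i,4_i$, with $i$ taken modulo $N$. After merging, $\beta$ consists of the cycles $(1_i,2_i,1_i)$ and $(3_i,4_i,3_i)$, while $\sigma$ sends $2_i$ to $3_i$ and $4_i$ to $1_{i+1}$. The exchange $\sigma$ is dominated by $\beta$, but its only improving cycle needs all $2N$ agents of types $2$ and $4$.
\end{example}

\begin{proof}[Proof of Theorem \ref{T:main}(ii)]
If $\rho(H)=1$, take a market consisting of one cycle. Otherwise scale an optimal solution $f,g$ of (\ref{E:rho}) to integers. Perform Steps 1 and 2 with $N=1$, omitting the agents that come from $h$. Let each $v$ rank $\beta(v)$ first and, if $\sigma(v)\notin\{v,\beta(v)\}$, rank $\sigma(v)$ strictly second. Then $\beta$ dominates every other exchange and has weight $l(f)$. The exchange $\sigma$ has weight $l(g)=\rho(H)\,l(f)$, which is maximum by part (i).
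\end{proof}

\subsection{Assembly}

We need two more kinds of pieces, both of constant size.

A \emph{junction} is a cycle of new agents whose types follow $K$ for four laps. Each agent has her successor as first choice. The entrance is the first agent of the first lap. Fix a position at which $K$ passes from $a$ to $b$. The agents of type $a$ at this position in the second and third laps may serve as \emph{exits}. An exit has a second choice of type $b'$ outside the junction, and no other agent has a second choice. In particular, neither the entrance nor her predecessor is an exit. The arcs of $\Delta$ inside a junction are drops, and they form the reversed cycle.

The \emph{claim} is a path of new agents whose types follow $K$ once, without the final $b'$. These are the claimants. The first one is the entrance. Each accepts only her successor, and the last accepts only an outside agent of type $b'$. Claimants receive nothing under $\beta$, so they are the only agents who can lose by a return to $\beta$.

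Let $G$ be a directed graph with out-degrees at most two, in which one arc is marked as the \emph{claim arc} and some others as \emph{block arcs}. The unit $H$-market $M(G)$ has a junction for each vertex, the claim for the claim arc, a block for each block arc, and a junction with one exit for each other arc. For every arc $(i,j)$ of $G$ we make two connections.
\begin{itemize}
\item[(i)] An exit of the junction of $i$, reserved for this arc, has the entrance of the piece of $(i,j)$ as her second choice.
\item[(ii)] The outside choice of that piece is the entrance of the junction of $j$.
\end{itemize}

These connections give the only arcs of $\Delta$ between pieces, and they all end at entrances. Hence a cycle of $\Delta$ either stays inside one piece or projects to a cycle of $G$. Conversely, every cycle of $G$ has a \emph{lift} to a cycle of $\Delta$. The lift follows the spine in a block and the whole path in the claim. In a junction, it follows drops from the entrance to $\beta(v)$, where $v$ is the required exit, and then takes the switch of $v$.

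\begin{lemma}\label{L:nec}
If $z$ corresponds to a Pareto optimal exchange of $M(G)$, then every cycle on which $z$ is positive passes through the claim.
\end{lemma}

\begin{proof}
Let $C$ be such a cycle that avoids the claim. We show that $C$ contains a drop. If $C$ meets a junction, it contains the entrance of that junction, and the only arc of $\Delta$ leaving this entrance is a drop. Otherwise $C$ lies inside a block, whose switches lie on a path and so cannot form a cycle.

Now decrease $z$ slightly along $C$. The owner of each arc of $C$ moves some amount to her first choice, and nobody else is affected. The owner of the drop is strictly better off, a contradiction.
\end{proof}

\begin{lemma}\label{L:suf}
Let $\Gamma$ be a cycle of $G$ that contains the claim arc and all block arcs. One unit of flow along its lift corresponds to an integral Pareto optimal exchange of $M(G)$.
\end{lemma}

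\begin{proof}
Let $C$ be the lift and $x$ the exchange. Each agent $u$ has a unique \emph{holder}, namely the agent $v$ with $x(v,u)=1$. Let $I$ be the directed graph with an arc $(u,t)$ whenever the holder $v$ of $u$ has an option $t\neq u$ with $t\succeq_v u$. By Lemma \ref{L:cycle}, it suffices to show that $I$ is acyclic.

Every claimant holds her only acceptable agent, so she creates no arc of $I$. Consider an arc $(u,t)$ created by another agent $v$. If $t=\beta(v)$, it is the reverse of an arc of $C$. Otherwise $t$ is the second choice of $v$, and the switch of $v$ is not on $C$. All switches owned in blocks are on $C$, so $v$ is an exit of a junction and $t$ is an entrance. In particular, every arc of $I$ ends on $C$ or at an entrance. We show that an arc of the second kind lies on no cycle of $I$.
\begin{itemize}
\item[(i)] Suppose that $v$ is in the junction of a vertex. Then $t$ is the entrance of the piece of an arc outside $\Gamma$. That piece is a junction disjoint from $C$. So $t$ is held by her predecessor, who has no second choice, and no arc of $I$ leaves $t$.
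\item[(ii)] Suppose that $v$ is in the junction of an arc. That arc is outside $\Gamma$, because $v$ is the only exit. So $u=\beta(v)$ is neither on $C$ nor an entrance, and no arc of $I$ enters $u$.
\end{itemize}
A cycle of $I$ would therefore be the whole of $C$ reversed. This is impossible, since the arcs of $C$ owned by claimants have no reverse in $I$.
\end{proof}

\section{Inapproximability}\label{S:hard}

We prove a statement that does not involve the weights. Distances between profiles are measured in the $\ell_1$ norm.

\begin{theorem}\label{T:gap}
Let $H$ be a strongly connected table that is not a cycle, let $f\sqsupseteq g$ be distinct integral circulations on $H$, and let $0<\varepsilon<1$. Given an integer $N$ and a unit $H$-market with $\Theta(N)$ agents, it is $\mathcal{NP}$-hard to distinguish between the following cases:
\begin{itemize}
\item[(a)] some integral Pareto optimal exchange has a profile within $N^{\varepsilon}$ of $Ng$;
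\item[(b)] every Pareto optimal exchange has a profile within $N^{\varepsilon}$ of $Nf$.
\end{itemize}
This holds for strict lists, and also if agents keep the ties of their types.
\end{theorem}

\begin{proof}
Given a directed graph and four distinct vertices $s_1,t_1,s_2,t_2$, it is $\mathcal{NP}$-complete to decide whether there are vertex-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$ \cite{FHW}. Delete the arcs leaving $t_1$ and $t_2$. Make all out-degrees at most two by replacing the arcs that leave a vertex with a binary tree. Then add the claim arc $(t_1,s_2)$ and a single block arc $(t_2,s_1)$. The resulting graph $G$ has a cycle through both marked arcs if and only if the two paths exist.

Let $G$ have $m$ vertices, and build $M(G)$ with the block of Lemma \ref{L:block}. There is a constant integer $\kappa$, depending only on $H$, such that $2h(A)$ plus the number of agents outside the block is at most $\kappa m$. Choose $N=(\kappa m)^{\lceil1/\varepsilon\rceil}$, so that $\kappa m\leq N^\varepsilon$. The construction takes polynomial time. It has $\Theta(N)$ agents because $f\neq0$.

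If the paths exist, Lemma \ref{L:suf} gives an integral Pareto optimal exchange in which the block is displaced. The block contributes $Ng+h$ to its profile, and every other agent contributes at most one unit. Thus (a) holds.

Suppose that the paths do not exist, and let $z$ correspond to any Pareto optimal exchange, possibly fractional. Decompose $z$ into cycles. By Lemma \ref{L:nec}, each passes through the claim, so it projects to a cycle of $G$ through the claim arc. Such a cycle avoids the block arc. Hence no flow of $z$ meets the block, and all its agents receive their first choices in full. The block contributes $Nf+2h$, so (b) holds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:main}(iii)]
Pass to a strong component of discordance $\rho(H)>1$, and take integral $f\sqsupseteq g$ with $l(g)=\rho(H)\,l(f)>0$. Apply Theorem \ref{T:gap} with $\varepsilon=1/2$, and let $L$ be the largest weight in $H$. The optimum of $PX(l)$ is at least $Nl(g)-L\sqrt N$ in case (a) and at most $Nl(f)+L\sqrt N$ in case (b). The ratio of these bounds tends to $\rho(H)$. So an $r$-approximation separates the two cases once $N$ exceeds a constant, which we ensure by adding isolated vertices to $G$.
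\end{proof}

In particular, we obtain the exact cost of violating concordance by a given factor.

\begin{corollary}\label{C:r}
Let $r>1$ be rational, and consider the markets in which $t\succeq_v u$ implies $l(v,u)\leq r\,l(v,t)$. On these markets $PX(l)$ has a polynomial-time $r$-approximation, and every smaller constant ratio is $\mathcal{NP}$-hard. Hardness holds for unit markets with weights in $\{1,r\}$, both when all lists are strict and when each agent is indifferent among all the agents she accepts.
\end{corollary}

\begin{proof}
The function $w(v,t)=\max\{l(v,u):t\succeq_v u\}$ is concordant and satisfies $l\leq w\leq r\,l$, so the algorithm of Section \ref{S:disc} applies. For hardness, take three types modulo $3$. Give the arcs $(i,i+1)$ weight $1$ and the arcs $(i,i-1)$ weight $r$. Let $i+1\succeq_i i-1$, either always strictly or always with a tie. The light triangle $f$ and the heavy triangle $g$ satisfy $f\sqsupseteq g$, so $\rho(H)=r$.
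\end{proof}

The last case also limits the other tractable setting of \cite{EMS21}, that of indifference. If agents do not care whom they receive from but do prefer more to less, two weight values already make the problem hard.

\section{Recognition}\label{S:rec}

A particular market may have a Pareto optimal max-weight exchange even though its table has $\rho(H)>1$. We show that such markets are hard to recognise. Agent capacities are not needed here.

\begin{theorem}\label{T:rec}
Let $H$ be any table with $\rho(H)>1$. It is $\mathcal{NP}$-hard to decide whether an $H$-market has a max-weight exchange that is Pareto optimal. This holds for divisible or indivisible goods, with unit arc capacities, no agent capacities and strict lists of length at most two.
\end{theorem}

We first simplify the blocks.

\begin{lemma}\label{L:unfold}
Let $H$ be strongly connected with $\rho(H)>1$. There are blocks whose spines have arbitrarily large gain and in which
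\begin{itemize}
\item[(i)] the spine is the only path of $\Delta$ that crosses the block from its entrance,
\item[(ii)] every cycle of $\Delta$ inside the block consists of drops, and
\item[(iii)] every agent with a second choice has in-degree one and is not the entrance.
\end{itemize}
\end{lemma}

\begin{proof}
Apply Lemma \ref{L:block} with $l(g)>l(f)$. The gain of the spine is $N(l(g)-l(f))-l(h)$, which is unbounded in $N$. Cut the spine after each switch. Each part consists of drops along some $u_0,u_1,\dots,u_k$ with $k\geq0$, followed by a switch whose owner $v$ has $\beta(v)=u_k$. The types of $v,u_k,\dots,u_0$ form a walk in $H$. Extend it by at least one arc to a closed walk, and create a cycle of new agents whose first choices follow this closed walk.

The new block consists of these cycles. In each part but the last, the copy of $v$ has the copy of $u_0$ in the next part as her second choice. The first copy of $u_0$ is the entrance, and the last copy of $v$ is the exit. The new spine has the same sequence of types and the same gain as the old one. In $\Delta$, each new cycle becomes a cycle of drops that is entered only at the copy of $u_0$ and left only from the copy of $u_k$. This gives (i) and (ii). The copies of $v$ and $u_0$ are distinct, which gives (iii).
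\end{proof}

\begin{proof}[Proof of Theorem \ref{T:rec}]
As before, we may assume that $H$ is strongly connected. It is $\mathcal{NP}$-complete to decide whether a directed graph $F$ with out-degrees at most two has a Hamiltonian cycle \cite{Ples}. We may assume that the vertices of $F$ can be covered by disjoint cycles. Indeed, this can be tested by bipartite matching, and if it fails we replace $F$ with two disjoint cycles.

Form $G$ by splitting each vertex $i$ of $F$ into $i'$, which keeps the incoming arcs, and $i''$, which keeps the outgoing arcs. Join $i'$ to $i''$ by a block arc. For one vertex, use instead a path that consists of the claim arc and a block arc. Build $M(G)$ with copies of one block from Lemma \ref{L:unfold}. Every agent has in-degree one or out-degree one, so the agent capacities follow from the arc capacities and can be omitted.

The gain of crossing a junction depends only on the lap of the exit used. For each arc $(i,j)$ of $F$, place the exit of its own junction in a different lap from the exit reserved for it at $i''$. Then the gain $\gamma_i$ of passing from the entrance at $i'$ to the entrance at $j'$ does not depend on $j$. It differs from the gain of the spine by an amount bounded in terms of $H$. We can thus fix the block, independently of $F$, so that $\gamma_i>0$ for all $i$.

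By Lemma \ref{L:unfold}, each cycle of $\Delta$ either is the lift of a cycle of $F$, or consists of drops and has negative gain. Decompose the circulation $z$ of any exchange into cycles, and let $\tau_i\leq1$ be the total flow on lifts of cycles through $i$. The gain of $z$ is at most $\sum_i\gamma_i\tau_i\leq\sum_i\gamma_i$. A cover of $F$ by disjoint cycles attains this bound integrally. Hence every max-weight exchange has $\tau_i=1$ for all $i$.

If $F$ has a Hamiltonian cycle, its lift has maximum weight and is Pareto optimal by Lemma \ref{L:suf}. Conversely, let a max-weight exchange be Pareto optimal. By Lemma \ref{L:nec}, all cycles in its decomposition pass through the claim, so their total flow is at most $1$. Since $\tau_i=1$ for all $i$, each of them visits every vertex of $F$. Thus $F$ is Hamiltonian.
\end{proof}

Combining Lemma \ref{L:dual} with Theorems \ref{T:main} and \ref{T:rec}, we obtain a dichotomy.

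\begin{corollary}\label{C:dich}
For a table $H$, the following are equivalent:
\begin{itemize}
\item[(i)] $\rho(H)=1$;
\item[(ii)] $l(v,u)+p(v)-p(u)$ is concordant for some $p$;
\item[(iii)] every $H$-market has a max-weight exchange that is Pareto optimal.
\end{itemize}
If they hold, $PX(l)$ is solvable in polynomial time on $H$-markets. If they fail and $\mathcal{P}\neq\mathcal{NP}$, it has no polynomial-time approximation scheme on $H$-markets, and the $H$-markets with the property in (iii) cannot be recognised in polynomial time.
\end{corollary}

\section{Implications and further work}

A planner who announces a table of weights can solve one linear program before any agent arrives. Its value is the largest factor that Pareto optimality can cost her. Unless $\mathcal{P}=\mathcal{NP}$, it is also the best guarantee of any efficient algorithm, even when that algorithm is compared only with Pareto optimal exchanges. In the worst case, she can do no better than to replace her weights with the nearest concordant ones, in the sense of Lemma \ref{L:dual}.

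Three questions remain. First, Theorem \ref{T:main}(ii) and (iii) use agent capacities. With arc capacities alone, Theorem \ref{T:rec} shows that the same tables are exactly solvable, but we do not know the best ratio for the others. Second, our hard markets rely on very long improving cycles. It would be interesting to know whether better ratios become possible when the output need only be free of short ones. Last, we have assumed throughout that the weight of a cycle is the sum of its arc weights. The more general cycle weights of \cite{EMS21} are not covered by our classification.

\end{document}
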